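\documentclass[12pt]{article}

\usepackage{amsthm,amssymb,amsmath,amsfonts}
\usepackage[paper=a4paper, margin=2.5cm]{geometry}

\def \RR {\mathbb R}
\def \EE {\mathbb E}
\def \PP {\mathbb P}
\def \FF {\mathcal F}
\def \eps {\varepsilon}
\def \id {\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{The terminal covariance of Eldan's stochastic localization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A_t$ be the covariance process of Eldan's original stochastic localization of a random vector $X$ in $\RR^n$. If $X$ has finite entropy and an exponential moment, we show that $e^tA_t$ converges to a positive definite random matrix $\Sigma$, and that
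\[
h(X)=\tfrac12\,\EE\log\det(2\pi e\,\Sigma),\qquad h(PX)\geq\tfrac12\,\EE\log\det(2\pi e\,P\Sigma P^T)
\]
for every surjective linear map $P$. If $X$ is log-concave, then $\EE(\Sigma\mid X)$ is a Stein kernel, and the localized measure is on average within $9ne^{-t}$ of a Gaussian measure in relative entropy. For $X$ isotropic and log-concave and $\Gamma$ an independent standard Gaussian vector, we also prove that $h(X+\eps\Gamma)\leq h(X)+Cn\eps$. This gives the rate $n/\sqrt s$ for the simplified localization at time $s$. Both rates are optimal. They rely, respectively, on the recent dimension-free bounds for third moments and for the Poincar\'e constant.
\end{abstract}

\section{Introduction}

A recurring way to study a random vector is to compare it with a Gaussian vector. The usual choice is the Gaussian vector with the same covariance, but its entropy is too large for many purposes. The subject of this paper is another choice, a Gaussian vector with a \emph{random} covariance, which is produced by stochastic localization.

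We first fix some terminology. The entropy of a random vector $X$ in $\RR^n$ with law $\mu$ and density $f$ is $h(X)=h(\mu)=-\int f\log f$. We call $X$ \emph{admissible} if it has a density, $h(X)$ is finite, and $\EE e^{\alpha|X|}<\infty$ for some $\alpha>0$. Every vector with a log-concave density is admissible. A vector is \emph{isotropic} if it is centered and its covariance is $\id$. Writing $\KL$ for relative entropy, we let
\[
D(\mu)=\min_{\gamma\text{ Gaussian}}\KL(\mu\,\|\,\gamma)=\frac12\log\det\bigl(2\pi e\cov(\mu)\bigr)-h(\mu).
\]
Mardia's \emph{skewness} \cite{Ma} is
\[
S(\mu)=\sum_{i,j,k=1}^n\bigl(\EE\,\xi_i\xi_j\xi_k\bigr)^2,\qquad \xi=\cov(X)^{-1/2}(X-\EE X).
\]
Both quantities are affine invariants. We also denote them by $D(X)$ and $S(X)$.

Eldan's process \cite{E1} is the family of random probability measures $(\mu_t)_{t\geq0}$ which starts from $\mu$ and whose densities solve
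\begin{equation}\label{eldan}
df_t(x)=f_t(x)\,\langle A_t^{-1/2}(x-a_t),dW_t\rangle .
\end{equation}
Here $W$ is a Brownian motion, and $a_t$ and $A_t$ are the barycenter and the covariance of $\mu_t$. The process can be realized so that $\mu_t$ is a conditional law of $X$ and $a_t\to X$; we always do so. Eldan and Lehec \cite{EL} used it to compare the norm of a log-concave vector with that of a Gaussian vector. Their argument rests on three estimates for $A_t$, all with the same factor $e^{-t}$. One is an identity for $\EE\tr(A_t)$, one is an almost sure bound for measures more log-concave than the Gaussian, and one is a bound on $\EE\|A_t\|_{op}$ for log-concave measures. This suggests a question which does not seem to have been considered: does $e^tA_t$ have a limit, and what does the limit say about $X$? Here is our answer.

\begin{theorem}\label{main}
Let $X$ be admissible. Then $e^tA_t$ converges almost surely to a positive definite random matrix $\Sigma$, and the following hold.
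\begin{itemize}
\item[(i)] We have $h(X)=\frac12\EE\log\det(2\pi e\,\Sigma)$, and for all $t\geq0$
\begin{equation}\label{skew}
\EE D(\mu_t)=\frac14\,\EE\int_t^\infty S(\mu_s)\,ds .
\end{equation}
\item[(ii)] For every surjective linear map $P\colon\RR^n\to\RR^k$,
\[
h(PX)\geq\frac12\,\EE\log\det(2\pi e\,P\Sigma P^T).
\]
\item[(iii)] We have $\EE\Sigma\leq\cov(X)$. If $X$ has a finite Fisher information matrix $J(X)$, then $\EE\Sigma^{-1}\leq J(X)$.
\item[(iv)] Let $\psi$ be convex and $\mu$-almost everywhere finite, with $\EE|\nabla\psi(X)|^2<\infty$ and with Alexandrov Hessian $\nabla^2\psi$. Then
\[
\EE\tr\bigl(\Sigma\,\nabla^2\psi(X)\bigr)\leq\EE\langle X-\EE X,\nabla\psi(X)\rangle .
\]
\end{itemize}
\end{theorem}

\begin{remark}
At $t=0$, formula \eqref{skew} expresses $D(X)$ through third moments alone. It is an exact counterpart of the cumulant approximations of entropy used in statistics \cite{JS}. Earlier stochastic representations of entropy involve the F\"ollmer drift or the associated covariances \cite{Leh,EM}. Closest to (i) is a recent note of Klartag and Lehec \cite{KL2}. They bound the volume of a convex body from below by an expected log-determinant along the simplified localization described below, and control its drift by third moments. For the process \eqref{eldan} the relation is an identity, and no convexity is needed.

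The theorem has two classical inequalities as immediate consequences, as we show in Section~6. Parts (i) and (ii) give Lieb's theorem on the Brascamp--Lieb inequalities. Parts (i) and (iv) give the Blaschke--Santal\'o inequality.
\end{remark}

For log-concave vectors we can say how fast the convergence is. The parameter $\tau_n$ of \cite{EL} is the supremum of $\|\EE\langle X,\theta\rangle X\otimes X\|_{HS}$ over unit vectors $\theta$ and isotropic log-concave $X$. We use the bound
\begin{equation}\label{tau}
\tau_n^2\leq 8
\end{equation}
of Letwin \cite{Let}; see also \cite{CK,Bi} and \cite[Theorem 2]{KL2}. Let $\gamma_A$ denote the centered Gaussian measure of covariance $A$.

\begin{theorem}\label{lc}
Let $X$ have density $\exp(-\frac12\langle Rx,x\rangle-V(x))$, where $V$ is convex and $R$ is positive semidefinite, possibly zero.
\begin{itemize}
\item[(i)] We have $\EE\Sigma=\cov(X)$. More generally, for every $C^1$ function $u$ with bounded gradient,
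\[
\EE\bigl((X-\EE X)\,u(X)\bigr)=\EE\bigl(\Sigma\,\nabla u(X)\bigr).
\]
\item[(ii)] For all $t\geq0$,
\[
\EE D(\mu_t)=\EE\KL(\gamma_\Sigma\,\|\,\gamma_{e^tA_t})\leq 9\,e^{-t}\tr\bigl(\id-R\cov(X)\bigr)\leq 9\,n\,e^{-t}.
\]
\item[(iii)] If $X$ has independent exponential coordinates, then $\EE D(\mu_t)\geq c\,n\,e^{-t}$ for all $t\geq0$, where $c>0$ is universal.
\end{itemize}
\end{theorem}

\begin{remark}
Thus the worst-case time needed to make a log-concave measure nearly Gaussian is $\log n+O(1)$. The case $t=0$, $R=0$ of (ii) is the slicing theorem of Klartag and Lehec \cite{KL1}, and we make no claim on its constant. The new information is the dependence on $t$ and $R$. By itself, \eqref{tau} gives only $S(\mu_t)\leq8n$, with no decay.

Part (i) says that $\EE(\Sigma\mid X)$ is a symmetric positive definite Stein kernel. Such kernels were constructed by Fathi \cite{F2} from moment maps, and they are central in \cite{CK,Let,Mi}. The present construction involves no Monge--Amp\`ere equation.
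\end{remark}

Let $\Gamma$ be a standard Gaussian vector. Harg\'e's inequality \cite[Proposition 3]{EL} states that a centered vector which is more log-concave than $\Gamma$ is dominated by $\Gamma$ on convex functions. Taking $t=0$ and $R=\id$ above, we see that the deficit for the single function $|x|^2$ controls the relative entropy.

\begin{corollary}\label{cor}
If $X$ is centered and has density $\exp(-\frac12|x|^2-V(x))$ with $V$ convex, then
\[
D(X)\leq 9\,\bigl(\EE|\Gamma|^2-\EE|X|^2\bigr).
\]
\end{corollary}

Most recent work uses a simplified localization, in which the factor $A_t^{-1/2}$ is removed from \eqref{eldan}. Its value $\nu_s$ at time $s$ is distributed as the conditional law of $X$ given $X+\Gamma/\sqrt s$, with $\Gamma$ independent of $X$. When $X$ is standard Gaussian the two processes agree under the time change $s=e^t-1$. One might therefore expect the rate $n/s$, but the true rate is slower. To find it we use the Kannan--Lov\'asz--Simonovits inequality, recently proved in \cite{BK,BKL,SZ}: there is a universal constant $C_P$ such that
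\begin{equation}\label{kls}
\var u(X)\leq C_P\,\EE|\nabla u(X)|^2
\end{equation}
for all isotropic log-concave $X$ and all Lipschitz $u$. By \cite{Mi} one can take $C_P=161$.

\begin{theorem}\label{heat}
Let $X$ be isotropic, log-concave and independent of $\Gamma$. For $\eps>0$ and $s=\eps^{-2}$,
\[
\EE D(\nu_s)\leq h(X+\eps\Gamma)-h(X)\leq 8(1+C_P)\,n\,\eps .
\]
If $X$ has independent centered exponential coordinates and $\eps\leq1$, then $\EE D(\nu_s)\geq c\,n\,\eps$.
\end{theorem}

The slicing theorem bounds this entropy increment by $Cn$ for $\eps\leq1$. We are not aware of an earlier bound with the right order in both $n$ and $\eps$. In a related direction, Brazitikos \cite{Br} uses \eqref{kls} and independent copies to construct a vector of bounded Fisher information which lies below $X$ in convex order.

The limit $\Sigma$ is constructed in Section 2, and Theorem~\ref{main} is proved in Section 3. Sections 4 and 5 contain the proofs of Theorems~\ref{lc} and \ref{heat}, and Section 6 treats the two classical inequalities. The results \eqref{tau} and \eqref{kls} are at present preprints. They are used only for the upper bounds in Theorem~\ref{lc}(ii), Corollary~\ref{cor} and Theorem~\ref{heat}.

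The letters $c,C,C'$ stand for positive universal constants. Inequalities between symmetric matrices are meant in the sense of quadratic forms, and $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. We write $P\mu$ for the image of $\mu$ under $P$.

\section{The process and its limit}

Let $X$ be admissible. We use the filtering description of localization (see for instance \cite{EAM}). Since $\mu$ need not be log-concave or compactly supported, we shall also check that the process does not explode.

Fix $\alpha>0$ with $\EE e^{3\alpha|X|}<\infty$. Let $\mathcal O$ be the set of pairs $(b,B)$, with $b\in\RR^n$ and $B\geq0$, such that $|b|<\alpha$ or $B$ is invertible. For such a pair let
\[
F^{b,B}(x)=\frac{\exp\bigl(\langle b,x\rangle-\frac12\langle Bx,x\rangle\bigr)}{\int\exp\bigl(\langle b,y\rangle-\frac12\langle By,y\rangle\bigr)\,\mu(dy)},\qquad x\in\RR^n .
\]
On compact subsets of $\mathcal O$ this is bounded by a multiple of $e^{\alpha|x|}$. The covariance $A(b,B)$ of $F^{b,B}\mu$ is positive definite and locally Lipschitz on $\mathcal O$. Let $\beta$ be a Brownian motion independent of $X$, and solve
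\begin{equation}\label{sde}
b_t=B_tX+M_t,\qquad B_t=\int_0^tA_s^{-1}\,ds,\qquad M_t=\int_0^tA_s^{-1/2}\,d\beta_s ,
\end{equation}
where $A_s=A(b_s,B_s)$. The solution exists and is unique up to a lifetime $\zeta=\lim\zeta_m$. Here $\zeta_m$ is the minimum of $m$ and the exit time from the $m$-th set of a compact exhaustion of $\mathcal O$.

Put $F_t=F^{b_t,B_t}$ and $\mu_t=F_t\,\mu$, and let $(\FF_t)$ be the filtration of $b$. By Girsanov's theorem and Bayes' formula, applied up to the times $\zeta_m$, the measure $\mu_t$ is the conditional law of $X$ given $\FF_t$. Let $\xi_t(x)=A_t^{-1/2}(x-a_t)$. The innovation process $W_t=\beta_t+\int_0^t\xi_s(X)\,ds$ is an $(\FF_t)$-Brownian motion up to $\zeta$, and It\^o's formula gives
\begin{equation}\label{dF}
dF_t(x)=F_t(x)\,\langle\xi_t(x),dW_t\rangle,\qquad x\in\RR^n .
\end{equation}
This is \eqref{eldan}. Set $\Sigma_t=e^tA_t$. The equations for the barycenter and the covariance \cite[Section 2]{EL} become
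\begin{equation}\label{dSigma}
da_t=A_t^{1/2}dW_t,\qquad d\Sigma_t=\sum_{i=1}^n\Sigma_t^{1/2}\,T_{t,i}\,\Sigma_t^{1/2}\,dW_{t,i},
\end{equation}
where $T_{t,i}=\int\xi_{t,i}\;\xi_t\otimes\xi_t\,d\mu_t$. Note that $\sum_i\|T_{t,i}\|_{HS}^2=S(\mu_t)$.

The first lemma says that the process acquires information at a constant rate. The computation is the classical one for a Gaussian channel with feedback \cite{KZZ}; see \cite{E2} for its use in localization.

\begin{lemma}\label{info}
Let $P\colon\RR^n\to\RR^k$ be linear and surjective, and let $\sigma=\min(t,\zeta_m)$. Then
\[
h(P\mu)-\EE h(P\mu_\sigma)\geq\frac k2\,\EE\sigma ,
\]
with equality when $k=n$. If $\zeta=\infty$ almost surely, the same holds for $\sigma=t$.
\end{lemma}

\begin{proof}
Since $D(P\mu)\leq D(\mu)$, the entropy $h(P\mu)$ is finite. As $\EE\mu_\sigma=\mu$, the left-hand side equals $\EE\KL(P\mu_\sigma\,\|\,P\mu)$.

Let $\mu^y$ be the law of $X$ given $PX=y$. The density of $P\mu_s$ with respect to $P\mu$ is $g_s(y)=\int F_s\,d\mu^y$. By \eqref{dF},
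\[
dg_s(y)=g_s(y)\,\langle v_s(y),dW_s\rangle,
\]
where $v_s(y)$ is the conditional mean of $\xi_s(x)$ under $\mu_s$ given $Px=y$. For almost every $y$ the process $g_s(y)$ is bounded up to $\zeta_m$. Applying It\^o's formula to $g\log g$ and integrating in $y$, we get
\[
\EE\KL(P\mu_\sigma\,\|\,P\mu)=\frac12\,\EE\int_0^\sigma\!\!\int|v_s(Px)|^2\,\mu_s(dx)\,ds .
\]
Under $\mu_s$ the vector $\xi_s$ is isotropic, and $Px$ determines its orthogonal projection onto the range of $A_s^{1/2}P^T$, which has dimension $k$. So the inner integral lies between $k$ and $n$. This proves the first assertion.

If $\zeta=\infty$, let $m\to\infty$. The mean relative entropy at time $\min(t,\zeta_m)$ converges to that at time $t$, by Jensen's inequality in one direction and Fatou's lemma in the other.
\end{proof}

\begin{proposition}\label{limit}
Almost surely $\zeta=\infty$ and $\Sigma_t$ converges to a positive definite matrix $\Sigma$. Moreover $\log\det\Sigma_t\to\log\det\Sigma$ in $L^1$, and for every $t\geq0$
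\begin{equation}\label{key}
\EE D(\mu_t)=\frac12\,\EE\log\det(2\pi e\,\Sigma_t)-h(\mu)=D(\mu)-\frac14\,\EE\int_0^tS(\mu_s)\,ds .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{dSigma} and It\^o's formula, for $t<\zeta$,
\begin{equation}\label{logdet}
\log\det\Sigma_t=\log\det A_0+N_t-\frac12\int_0^tS(\mu_s)\,ds,\qquad dN_t=\sum_i\tr(T_{t,i})\,dW_{t,i}.
\end{equation}
By Cauchy--Schwarz, $d[N]_t\leq nS(\mu_t)\,dt$. For $\sigma=\min(t,\zeta_m)$ we have
\[
D(\mu_\sigma)=\frac12\log\det(2\pi e\,\Sigma_\sigma)-\frac{n\sigma}2-h(\mu_\sigma).
\]
Hence Lemma~\ref{info} with $P=\id$ and \eqref{logdet} give \eqref{key} with $\sigma$ in place of $t$. Since $D\geq0$, it follows that
\[
\EE\int_0^\zeta S(\mu_s)\,ds\leq4D(\mu)<\infty .
\]
So $N$ is bounded in $L^2$, and $\log\det\Sigma_t$ has a finite limit as $t\uparrow\zeta$. For each $\theta$, the nonnegative local martingale $\langle\Sigma_t\theta,\theta\rangle$ also has a finite limit. Thus $\Sigma_t$ converges as $t\uparrow\zeta$, and its limit is positive definite.

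On the event $\{\zeta<\infty\}$ the matrix $A_t^{-1}$ is therefore bounded on $[0,\zeta)$. By \eqref{sde}, the pair $(b_t,B_t)$ then converges to a point of $\mathcal O$, which contradicts the definition of $\zeta$. So $\zeta=\infty$. The convergence in $L^1$ follows from \eqref{logdet}, and \eqref{key} follows from the last assertion of Lemma~\ref{info}.
\end{proof}

The factor $e^t$ compensates not only $A_t$, but the covariance of $x$ with any function.

\begin{lemma}\label{covlemma}
For $u\in L^2(\mu)$ let $\chi_t(u)=\int(x-a_t)u(x)\,\mu_t(dx)$. Then $e^t\chi_t(u)$ is a martingale. In particular $\Sigma_t$ is a martingale, and $\EE|X-a_t|^2=e^{-t}\tr(A_0)$.
\end{lemma}

\begin{proof}
Let $u_t=\int u\,d\mu_t$. Then $\chi_t(u)=\EE(Xu(X)\mid\FF_t)-a_tu_t$. By \eqref{dF} we have $du_t=\langle A_t^{-1/2}\chi_t(u),dW_t\rangle$, so the covariation of $a_t$ and $u_t$ has derivative $\chi_t(u)$. Hence $e^t\chi_t(u)$ is a local martingale. It is a martingale because $|\chi_t(u)|$ is dominated by the uniformly integrable martingale $\EE(|X|^2+u(X)^2\mid\FF_t)$.
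\end{proof}

\section{Proof of the main theorem}

In view of \eqref{key}, the main point is that $\mu_t$ becomes Gaussian in the sense of entropy. We compare it with the conditional law that the same observations would give under a Gaussian prior. Since $\Sigma$ is invertible, these Gaussian measures have bounded eccentricity, and Lebesgue's differentiation theorem applies to them.

\begin{proposition}\label{normal}
We have $\EE D(\mu_t)\to0$ as $t\to\infty$.
\end{proposition}

\begin{proof}
Let $g$ be the density of $\mu$ with respect to $\gamma_{\id}$. Admissibility gives $\log g\in L^1(\mu)$. Let $\lambda_t$ be the probability measure proportional to $F_t\,\gamma_{\id}$, and let $L_t=\int g\,d\lambda_t$. The measure $\lambda_t$ is Gaussian and $d\mu_t/d\lambda_t=g/L_t$. Therefore
\begin{equation}\label{compare}
\EE D(\mu_t)\leq\EE\KL(\mu_t\,\|\,\lambda_t)=\EE\log g(X)+\EE\log(1/L_t).
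\end{equation}
Now $1/L_t=\int F_t\,d\gamma_{\id}$, and each $F_t(x)$ is a positive local martingale starting from $1$. So $\EE(1/L_t)\leq1$, and the positive parts of $\log(1/L_t)$ are uniformly integrable. By \eqref{compare} and Fatou's lemma, it is enough to prove that $L_t\to g(X)$ in probability.

Put $\delta=e^{-t/2}$ and $\Lambda_t=\id+B_t$. By \eqref{sde}, the measure $\lambda_t$ has covariance $\Lambda_t^{-1}$ and barycenter
\[
m_t=\Lambda_t^{-1}b_t=X+\Lambda_t^{-1}(M_t-X).
\]
Since $B_t=\int_0^te^s\Sigma_s^{-1}ds$, almost surely
\begin{equation}\label{Blimit}
e^{-t}B_t\to\Sigma^{-1}.
\end{equation}
Stopping $M$ when $\tr B$ reaches $Ke^t$ and using Chebyshev's inequality, we get
\[
\PP\bigl(|M_t|^2>K^2e^t,\ \tr B_t\leq Ke^t\bigr)\leq1/K .
\]
It follows that $\delta^2\Lambda_t$, its inverse, and $(m_t-X)/\delta$ are bounded in probability. So for each $\eta>0$ there is $K$ with the following property. For every $t$, with probability at least $1-\eta$, the density of $\lambda_t$ is bounded by
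\[
x\mapsto K\delta^{-n}\exp\bigl(-|x-X|^2/(K\delta^2)\bigr).
\]
On that event,
\[
|L_t-g(X)|\leq K\delta^{-n}\int|g(x)-g(X)|\,e^{-|x-X|^2/(K\delta^2)}\,dx .
\]
Almost surely $X$ is a Lebesgue point of $g$, so the contribution of $\{|x-X|\leq1\}$ tends to $0$. The rest tends to $0$ because $g\in L^1(\gamma_{\id})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The existence of $\Sigma$ is in Proposition~\ref{limit}. Letting $t\to\infty$ in \eqref{key} gives the entropy formula and the case $t=0$ of \eqref{skew}. Substituting the latter back into \eqref{key} gives \eqref{skew} for all $t$. This proves (i).

By Fatou's lemma,
\begin{equation}\label{super}
\EE(\Sigma\mid\FF_t)\leq\Sigma_t .
\end{equation}
Using in turn Lemma~\ref{info}, the inequality $D(P\mu_t)\leq D(\mu_t)$, and \eqref{super} with the concavity of $\log\det$, we obtain
\[
\begin{split}
h(PX)&\geq\frac12\,\EE\log\det(2\pi e\,P\Sigma_tP^T)-\EE D(P\mu_t)\\
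&\geq\frac12\,\EE\log\det(2\pi e\,P\Sigma P^T)-\EE D(\mu_t).
\end{split}
\]
Letting $t\to\infty$ proves (ii).

The first half of (iii) is \eqref{super} at $t=0$. For the second half let $\rho=\nabla\log f(X)$ and $\sigma=\min(t,\zeta_m)$. The logarithmic gradient of the density of $\mu_\sigma$ at the point $X$ is $\rho+b_\sigma-B_\sigma X=\rho+M_\sigma$. Given $X$, the process $M$ stopped at $\zeta_m$ is a martingale with quadratic variation $B$. The Cram\'er--Rao inequality for $\mu_\sigma$ thus gives
\[
\EE A_\sigma^{-1}\leq\EE\,(\rho+M_\sigma)\otimes(\rho+M_\sigma)=J(X)+\EE B_\sigma .
\]
Since $B_\sigma\leq\int_0^tA^{-1}_{\min(s,\zeta_m)}ds$, Gronwall's lemma yields $\EE B_\sigma\leq(e^t-1)J(X)$. Let $m\to\infty$, then use \eqref{Blimit} and Fatou's lemma.

We turn to (iv). By Lemma~\ref{covlemma}, for every $t$,
\[
\EE\langle X-\EE X,\nabla\psi(X)\rangle=\EE\;\frac{e^t}2\iint\langle x-x',\nabla\psi(x)-\nabla\psi(x')\rangle\,\mu_t(dx)\,\mu_t(dx').
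\]
The integrand is nonnegative, so restricting to $|\xi_t(x)|,|\xi_t(x')|\leq K$ decreases the right-hand side. On this region $e^{t/2}|x-X|\leq e^{t/2}|a_t-X|+K\|\Sigma_t\|_{op}^{1/2}$, which is bounded in probability, and likewise for $x'$. By Alexandrov's theorem \cite[Theorem 14.25]{V}, almost surely
\[
\nabla\psi(x)=\nabla\psi(X)+\nabla^2\psi(X)(x-X)+o(|x-X|).
\]
By Proposition~\ref{normal} and Pinsker's inequality, the total variation distance between $\gamma_{\id}$ and the law of $\xi_t$ under $\mu_t$ tends to $0$ in probability. So the restricted integral, with its factor $e^t/2$, converges in probability to
\[
\frac12\iint_{|z|,|z'|\leq K}\bigl\langle\Sigma^{1/2}\nabla^2\psi(X)\Sigma^{1/2}(z-z'),z-z'\bigr\rangle\,\gamma_{\id}(dz)\,\gamma_{\id}(dz').
\]
As $K\to\infty$ this increases to $\tr(\Sigma\nabla^2\psi(X))$. Fatou's lemma and monotone convergence finish the proof.
\end{proof}

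\begin{remark}
The inequality $\EE\Sigma\leq\cov(X)$ can be strict. Suppose that $n=1$ and that $X$ takes both signs but avoids $[-1,1]$. Applying (iv) to $\psi(x)=\frac12(|x|-1)_+^2$ gives $\EE\Sigma\leq\var(X)-\cov(X,\mathrm{sign}\,X)<\var(X)$. So Theorem~\ref{lc}(i) does not extend to all admissible vectors, although the entropy formula holds for all of them.
\end{remark}

\section{Log-concave vectors}

We shall use the Brascamp--Lieb variance inequality \cite{BL} in the following form. If $Z$ has density $\exp(-\frac12\langle Bz,z\rangle-V(z))$, with $B$ positive definite and $V$ convex, then
\begin{equation}\label{bl}
\var u(Z)\leq\EE\langle B^{-1}\nabla u(Z),\nabla u(Z)\rangle .
\end{equation}
In particular $\cov(Z)\leq B^{-1}$, which is \cite[Lemma 5]{EL}. The next lemma shows that near equality in this bound forces the third moments to be small. The idea of exploiting near-extremal functions in this way appears in the work of Courtade and Fathi \cite{CF}.

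\begin{lemma}\label{defect}
Let $Z$ have density $\exp(-\frac12|z|^2-V(z))$ with $V$ convex. Put $A=\cov(Z)$ and $\bar Z=Z-\EE Z$. Then for every $w\in\RR^n$
\begin{equation}\label{third}
\bigl\|\EE\,\langle\bar Z,w\rangle\,\bar Z\otimes\bar Z\bigr\|_{HS}^2\leq4\,\langle(\id-A)w,w\rangle .
\end{equation}
Moreover $S(Z)\leq36\tr(\id-A)$.
\end{lemma}

\begin{proof}
By \eqref{bl}, the symmetric bilinear form
\[
\mathcal E(u,v)=\EE\langle\nabla u(\bar Z),\nabla v(\bar Z)\rangle-\cov\bigl(u(\bar Z),v(\bar Z)\bigr)
\]
is positive semidefinite. Take $u(z)=\langle w,z\rangle$ and $v(z)=\langle Qz,z\rangle$ with $Q$ symmetric. The gradient term in $\mathcal E(u,v)$ vanishes, so Cauchy--Schwarz gives
\begin{equation}\label{cs}
\bigl(\EE\,\langle\bar Z,w\rangle\langle Q\bar Z,\bar Z\rangle\bigr)^2\leq\mathcal E(u,u)\,\mathcal E(v,v)\leq4\,\langle(\id-A)w,w\rangle\,\tr(QAQ).
\end{equation}
Since $A\leq\id$, this proves \eqref{third}.

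Now work in an eigenbasis $(e_i)$ of $A$, with eigenvalues $\lambda_i\in(0,1]$. Let $T_{ijk}$ be the third moments of $A^{-1/2}\bar Z$, and let $I=\{i;\ \lambda_i\geq1/3\}$. For $i\in I$, apply \eqref{cs} with $w=e_i/\sqrt{\lambda_i}$ and $Q=A^{-1/2}GA^{-1/2}$, where $G$ is symmetric and supported on $I\times I$. Then $\tr(QAQ)=\tr(A^{-1}G^2)\leq3\|G\|_{HS}^2$, so
\[
\sum_{j,k\in I}T_{ijk}^2\leq12\,\frac{1-\lambda_i}{\lambda_i}\leq36\,(1-\lambda_i).
\]
By \eqref{tau}, the triples having an index outside $I$ contribute at most
\[
3\sum_{i\notin I}\sum_{j,k}T_{ijk}^2\leq24\,(n-|I|)\leq36\sum_{i\notin I}(1-\lambda_i).
\]
Adding the two contributions gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lc}(i) and (ii)]
By \eqref{bl} we have $A_t\leq B_t^{-1}$ for $t>0$. Hence $\frac d{dt}B_t\geq B_t$, and $e^{-t}B_t$ is nondecreasing. Together with the operator convexity of the inverse, this gives for $t\geq1$
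\[
\Sigma_t\leq e^tB_t^{-1}\leq eB_1^{-1}\leq\Theta\,\id,\qquad\text{where}\quad\Theta=e\int_0^1\tr(A_s)\,ds .
\]
The variable $\Theta$ is integrable. So the martingale $\Sigma_t$ converges in $L^1$, and $\EE(\Sigma\mid\FF_t)=\Sigma_t$.

Let $u$ be as in (i). Apply Cauchy--Schwarz and \eqref{bl}, under $\mu_t$, to the function $u-\langle\nabla u(a_t),\cdot\rangle$. For $t\geq1$ this gives
\[
\bigl|e^t\chi_t(u)-\Sigma_t\nabla u(a_t)\bigr|\leq\Theta\;\EE\bigl(|\nabla u(X)-\nabla u(a_t)|^2\mid\FF_t\bigr)^{1/2}.
\]
The last factor is bounded, and it tends to $0$ in probability because $a_t\to X$. Thus $e^t\chi_t(u)\to\Sigma\nabla u(X)$ in $L^1$, and (i) follows from Lemma~\ref{covlemma}.

Since $\EE\tr(\Sigma_t^{-1}\Sigma)=n$, formula \eqref{key} and Theorem~\ref{main}(i) give
\[
\EE\KL(\gamma_\Sigma\,\|\,\gamma_{\Sigma_t})=\frac12\,\EE\bigl(\log\det\Sigma_t-\log\det\Sigma\bigr)=\EE D(\mu_t).
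\]
To bound this quantity, consider
\[
U_t=\tr\bigl(\id-(R+B_t)A_t\bigr).
\]
By \eqref{bl} we have $0\leq U_t\leq n$. The drift of $A_t$ is $-A_t$ and the derivative of $B_t$ is $A_t^{-1}$, so the drift of $U_t$ is $\tr((R+B_t)A_t)-n=-U_t$. As $U$ is bounded, we obtain the exact formula
\begin{equation}\label{U}
\EE U_t=e^{-t}U_0 .
\end{equation}
For $t>0$, Lemma~\ref{defect} applies to the image of $\mu_t$ under $(R+B_t)^{1/2}$ and gives $S(\mu_t)\leq36\,U_t$. Inserting this and \eqref{U} into \eqref{skew} yields $\EE D(\mu_t)\leq9e^{-t}U_0$, which is (ii).
\end{proof}

For the lower bounds, let $\pi_r$ be the law of a normal variable of mean $r$ and variance $1$ conditioned to be positive. The function $r\mapsto D(\pi_r)$ is continuous and positive. For $r<0$, dilating $\pi_r$ by $|r|$ gives a density proportional to $e^{-x-x^2/(2r^2)}$ on $\RR_+$. So as $r\to-\infty$, the quantity $D(\pi_r)$ tends to its value for the exponential law. Consequently
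\begin{equation}\label{trunc}
\inf_{r\leq r_0}D(\pi_r)>0\qquad\text{for every }r_0\in\RR .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{lc}(iii)]
For a product measure the system \eqref{sde} splits into its coordinates, and $D$ is additive. So we may assume that $n=1$ and, after an affine change of variable, that $f(x)=e^{-x}$ on $\RR_+$. We take $R=0$. For $t>0$ the dilation of $\mu_t$ by $\sqrt{B_t}$ is $\pi_{r_t}$, where $r_t=(b_t-1)/\sqrt{B_t}$.

Let $\Phi$ be the normal distribution function and let $v=-(\log\Phi)''$. The variance of $\pi_r$ is $1-v(r)$ and its third central moment is $-v'(r)$. Hence $U_t=v(r_t)$, and \eqref{dSigma} gives
\[
dU_t=-U_t\,dt+\frac{v'(r_t)}{\sqrt{1-v(r_t)}}\,dW_t .
\]
We have $0<v<1$, and $v(r)\to1$ as $r\to-\infty$. As $r\to+\infty$ we have $v(r)\sim r\Phi'(r)$ and $v'(r)\sim-r^2\Phi'(r)$, so that $(v'/v)^2\sim2\log(1/v)$. Therefore
\[
(v'/v)^2\geq\log(1/v)-2C\qquad\text{on }\RR
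\]
for some constant $C$. Let $\varphi(x)=x\log(1/x)$. By It\^o's formula, the drift of $e^{3t/2}\varphi(U_t)$ is
\[
e^{3t/2}\Bigl(\frac12\varphi(U_t)+U_t-\frac{v'(r_t)^2}{2U_t(1-U_t)}\Bigr)\leq(1+C)\,e^{3t/2}\,U_t .
\]
Since $\varphi(U_t)$ is bounded, $\varphi(U_0)=0$ and $\EE U_t=e^{-t}$, we get $\EE\varphi(U_t)\leq C'e^{-t}$ with $C'=2(1+C)$. It follows that $\EE(U_t;\ U_t<e^{-2C'})\leq e^{-t}/2$. As $U_t\leq1$, we conclude that
\[
\PP\bigl(U_t\geq e^{-2C'}\bigr)\geq e^{-t}/2 .
\]
On this event $r_t$ is bounded above by a universal constant, and \eqref{trunc} finishes the proof.
\end{proof}

\section{Small Gaussian perturbations}

The simplified process has no exact formula like \eqref{U}. We replace it by a convexity argument with two independent copies, in the spirit of Cover and Zhang \cite{CZ}, combined with \eqref{third}.

\begin{lemma}\label{hessian}
Let $X$ be isotropic, log-concave and independent of $\Gamma$, and let $e^{-\Psi}$ be the density of $Y=X/\eps+\Gamma$. Then
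\[
\EE\|\nabla^2\Psi(Y)\|_{HS}^2\leq4(1+C_P)\,n\,\eps .
\]
\end{lemma}

\begin{proof}
Write $H=\nabla^2\Psi$. Lemma~\ref{defect} applies to the law of $X/\eps$ given $Y=y$. Differentiating under the integral shows that this law has covariance $\id-H(y)$, and that its tensor of third central moments is $-\nabla^3\Psi(y)$. Hence
\[
0\leq H\leq\id,\qquad\|\partial_wH\|_{HS}^2\leq4\langle Hw,w\rangle .
\]
For $y,w\in\RR^n$ put
\[
G(y,w)=\nabla\Psi(y+w)-\nabla\Psi(y),\qquad q(y,w)=\langle G(y,w),w\rangle=\int_0^1\langle H(y+rw)w,w\rangle\,dr .
\]
Integrating along the segment and using Cauchy--Schwarz, we get
\begin{equation}\label{segment}
|G(y,w)|^2\leq q(y,w),\qquad\|H(y+w)-H(y)\|_{HS}^2\leq4\,q(y,w).
\end{equation}

Let $Y'$ be an independent copy of $Y$, and set
\[
\eta=\tfrac12(1+\eps^{-2})^{-1/2},\qquad w=\eta\,(Y'-Y).
\]
The function $\phi(r)=\EE\Psi((1-r)Y+rY')$ is convex and symmetric about $1/2$. Since $\eta\leq1/2$, we have $\phi'(\eta)\leq0$. Integration by parts gives $\phi'(0)=-n$. Thus
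\begin{equation}\label{qbound}
\EE\,q(Y,w)=\eta\bigl(\phi'(\eta)-\phi'(0)\bigr)\leq\eta n\leq n\eps/2 .
\end{equation}

Now condition on $Y=y$, and for a random vector write $\var$ for the sum of the variances of its coordinates. The vector $w$ is log-concave with covariance $\id/4$. The Jacobian of the map $w\mapsto G(y,w)-H(y)w$ is $H(y+w)-H(y)$. By \eqref{kls} and \eqref{segment},
\[
\var\bigl(G(y,w)-H(y)w\bigr)\leq C_P\,\EE\,q(y,w),\qquad\var G(y,w)\leq\EE\,q(y,w).
\]
Therefore
\[
\tfrac14\|H(y)\|_{HS}^2=\var\bigl(H(y)w\bigr)\leq2(1+C_P)\,\EE\,q(y,w).
\]
Integrate in $y$ and apply \eqref{qbound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{heat}]
Let $p_r$ be the density of $X+\sqrt r\,\Gamma$, and let $j(r)=\int|\nabla\log p_r|^2p_r$. The classical formula for the derivative of the Fisher information, and Lemma~\ref{hessian} with $\eps=\sqrt r$, give
\[
-j'(r)=\int\|\nabla^2\log p_r\|_{HS}^2\,p_r\leq4(1+C_P)\,n\,r^{-3/2}.
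\]
Since $j(r)\leq n/r\to0$ as $r\to\infty$, we obtain $j(r)\leq8(1+C_P)n/\sqrt r$. By de Bruijn's identity,
\[
h(X+\eps\Gamma)-h(X)=\frac12\int_0^{\eps^2}j(r)\,dr\leq8(1+C_P)\,n\,\eps .
\]
The chain rule for entropy gives $\EE h(\nu_s)=h(X)+h(\eps\Gamma)-h(X+\eps\Gamma)$. By \eqref{bl} we have $\cov(\nu_s)\leq\eps^2\,\id$. Hence
\[
\EE D(\nu_s)\leq h(\eps\Gamma)-\EE h(\nu_s)=h(X+\eps\Gamma)-h(X).
\]

For the lower bound we may again take $n=1$ and $f(x)=e^{-x}$ on $\RR_+$. The dilation of $\nu_s$ by $1/\eps$ is $\pi_r$ with $r=X/\eps+\Gamma-\eps$. For $\eps\leq1$ the event $\{X\leq\eps,\ \Gamma\leq0\}$ has probability at least $\eps/4$, and on it $r\leq1$. We conclude by \eqref{trunc}.
\end{proof}

\section{Application to two classical inequalities}

The results of this section are known. We include them to show that the single matrix $\Sigma$ accounts for both.

Let $P_1,\dots,P_m$ be surjective linear maps on $\RR^n$, let $c_1,\dots,c_m\geq0$, and put
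\[
\Delta(\mu)=h(\mu)-\sum_{j=1}^mc_j\,h(P_j\mu).
\]
Parts (i) and (ii) of Theorem~\ref{main} give, for every admissible law $\mu$,
\[
\Delta(\mu)\leq\EE\,\Delta(\gamma_\Sigma).
\]
So the supremum of $\Delta$ over admissible laws equals its supremum over Gaussian laws. This is Lieb's theorem \cite{Li} in the entropic form of \cite{CC}. Lehec's stochastic proof \cite{Leh} treats data in geometric position. Here no position and no Gaussian extremizer is needed, and $\Sigma$ does not depend on the data $(P_j,c_j)$.

Next let $V$ be convex with $0<\int e^{-V}<\infty$ and $\int xe^{-V(x)}dx=0$, and let $V^*$ be its Legendre transform. Let $X$ and $Y$ have densities proportional to $e^{-V}$ and $e^{-V^*}$. By Brenier's theorem we may take $Y=\nabla\psi(X)$ with $\psi$ convex. The change of variables formula \cite[Chapter 11]{V} gives $h(Y)=h(X)+\EE\log\det\nabla^2\psi(X)$. Apply parts (iv) and (i) of Theorem~\ref{main}, with the inequality $\tr Q\geq n+\log\det Q$ for $Q=\Sigma^{1/2}\nabla^2\psi(X)\Sigma^{1/2}$. We get
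\[
\EE\langle X,Y\rangle\geq n+\EE\log\det\Sigma+h(Y)-h(X)=h(X)+h(Y)-n\log(2\pi).
\]
This is the transport inequality of Fathi \cite{F1}, for which a different stochastic proof is given in \cite{CFM}. Since $\langle X,Y\rangle\leq V(X)+V^*(Y)$, it yields
\[
\int e^{-V}\int e^{-V^*}\leq(2\pi)^n ,
\]
which is the functional Blaschke--Santal\'o inequality \cite{AKM}.

\end{document}
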